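\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
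\newcommand{\SVD}{\operatorname{SVD}^{tt}_{r}}

\title{\LARGE\bf Robust Tensor Train Recovery with the Exact\\ Convergence Radius and Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor train (TT) format describes an order-$N$ tensor with a number of parameters linear in $N$. We study the recovery of such a tensor from Gaussian measurements, a fraction $p_s<1/2$ of which carry outliers of arbitrary value. Qin and Zhu gave local convergence guarantees for subgradient methods on the $\ell_1$ loss. They require an initial error $O((1-2p_s)^2\us/N)$, or $O((1-2p_s)\us/(N^2\bar r\kappa))$ for a factorized method, where $\us$, $\bar r$ and $\kappa$ are the smallest singular value, largest rank and condition number of the target. We determine the exact radius. It is $\rho_N(p_s)\us$, where $\rho_N(p_s)$ is the root of an explicit equation and is at least $\sqrt{1-2p_s}/(1-p_s)$ for every $N$. From any fixed fraction of this radius, a tangent-projected method and a scaled factorized method converge linearly, at a rate independent of the order, dimensions, ranks and condition number. They need $O(n/(1-2p_s)^2)$ measurements, where $n$ is the dimension of the TT manifold, with no logarithmic factor. We prove matching lower bounds. Beyond the radius, outliers can create a spurious local minimizer of the $\ell_1$ loss, and a spurious stationary point of any smooth even loss. Below a constant multiple of $n/(1-2p_s)^2$ measurements, the target can fail to be a local minimizer of the $\ell_1$ loss.
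\end{abstract}

\section{Introduction}

Many problems in signal processing, learning and quantum tomography ask for a large tensor from few linear measurements, some of which are grossly wrong. We model the measurements of $\Xs\in\R^{d_1\times\cdots\times d_N}$, $N\ge2$, as
\begin{equation}\label{eq:model}
y=\cA(\Xs)+s,\qquad y_k=\ip{\cA_k}{\Xs}+s_k,\quad k\in[m].
\end{equation}
The tensors $\cA_k$ have i.i.d.\ standard Gaussian entries. The outlier vector $s$ is supported in an unknown set $S\subset[m]$ with $p_s=|S|/m<1/2$. As in \cite{QZ}, $\Xs$ and $S$ are fixed before $\cA$ is drawn. The values $s_k$, $k\in S$, are arbitrary and may depend on $\cA$.

Recovery from few measurements needs structure. We assume that $\Xs$ has a tensor train (TT) decomposition \cite{Ose}. We write $\cX=[X_1,\dots,X_N]$ when
\[
\cX(j_1,\dots,j_N)=X_1(j_1)X_2(j_2)\cdots X_N(j_N),\qquad X_i(j)\in\R^{r_{i-1}\times r_i},\quad r_0=r_N=1 .
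\]
The smallest possible $r=(r_1,\dots,r_{N-1})$ are the TT ranks. The tensors with the same TT ranks as $\Xs\neq0$ form a manifold $\M$ \cite{HRS} of dimension
\[
n=\sum_{i=1}^N r_{i-1}d_ir_i-\sum_{i=1}^{N-1}r_i^2\le N\bar d\bar r^2,\qquad \bar d=\max_i d_i,\quad \bar r=\max_i r_i .
\]

\paragraph{Our goals and main results}
Qin and Zhu \cite{QZ} proposed to recover $\Xs$ by solving
\begin{equation}\label{eq:loss}
\min_{\cX\in\M}\ f(\cX)=\frac1m\|\cA(\cX)-y\|_1 .
\end{equation}
Their main results are local linear convergence theorems for a projected subgradient method (PSubGM) and a factorized Riemannian subgradient method (FRSubGM). In both, the admissible initial error shrinks with $N$. We ask how large this error can be, and how many measurements are needed.

The answer involves the function
\begin{equation}\label{eq:h}
h_N(x)=\frac1N\sum_{j=0}^{N-1}(1-x)^{-j/N},\qquad 0\le x<1,
\end{equation}
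which is convex and increases from $1$ to $\infty$. Set $\rho_N(0)=1$, and for $0<p<1/2$ define $\rho_N(p)\in(0,1)$ by
\begin{equation}\label{eq:rho}
h_N\big(\rho_N(p)^2\big)=\Big(\frac{1-p}{p}\Big)^2 .
\end{equation}
Let $\us(\Xs)$ be the smallest nonzero singular value among the unfoldings of $\Xs$, and let $\kappa$ be the ratio of the largest one to it.

\begin{theorem}[Main result]\label{thm:main}
Let $\eta\in(0,1/2]$ and $m\ge C\eta^{-9}n/(1-2p_s)^2$. With probability at least $1-2e^{-c\eta^6(1-2p_s)^2m}$, the following holds for all $s$ supported in $S$, and all $\cX^{(0)}\in\M$ and $R$ with
\begin{equation}\label{eq:init}
\nF{\cX^{(0)}-\Xs}\le R\le(1-\eta)\,\rho_N(p_s)\,\us(\Xs).
\end{equation}
The methods TPSubGM \eqref{eq:TP} and SFSubGM \eqref{eq:SF}, with any choice of subgradients and with step sizes
\begin{equation}\label{eq:step}
\mu_t=\lambda Rq^t,\qquad \lambda=\frac{\eta^3(1-2p_s)}{64},\qquad q=1-\frac{\eta^5(1-2p_s)^2}{1024},
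\end{equation}
satisfy $\nF{\cX^{(t)}-\Xs}\le Rq^t$ for all $t\ge0$.
\end{theorem}

For every $N$ and every $0<p_s<1/2$, the constant $\rho_N(p_s)$ cannot be increased (Theorem~\ref{thm:radius}). For fixed $\eta$, the sample size is optimal for \eqref{eq:loss} up to a constant factor, jointly in $n$ and $p_s$ (Theorem~\ref{thm:samples}). We have not optimized the powers of $\eta$.

The radius is easy to estimate. From $1+x/4\le h_N(x)\le(1-x)^{-1}$ we get
\[
\frac{\sqrt{1-2p}}{1-p}\le\rho_N(p)\le\min\Big\{1,\frac{2\sqrt{1-2p}}{p}\Big\},
\]
so $\rho_N(p)$ has order $\sqrt{1-2p}$, uniformly in $N$. The bound $h_N(x)\le\int_0^1(1-x)^{-u}du$ gives $\rho_N(0.3)>0.96$, $\rho_N(0.4)>0.87$ and $\rho_N(0.49)>0.38$ for all $N$. By comparison, the radius stated for PSubGM at $p_s=0.3$ is below $\us(\Xs)/(4000N)$. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
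\caption{Local guarantees for robust TT recovery, with $\zeta=1-2p_s$ and $\eta$ fixed. The first two rows are the results as stated in \cite{QZ}. The last column counts the iterations needed to halve the error bound.}\label{tab}
\medskip
\begin{tabular}{|l||c|c|c|}\hline
Method & Initial error$/\us(\Xs)$ & Measurements & Iterations\\\hline\hline
PSubGM \cite{QZ} & $O(\zeta^2/N)$ & $O(N\bar d\bar r^2\log N/\zeta^2)$ & $O(1/\zeta^2)$\\\hline
FRSubGM \cite{QZ} & $O(\zeta/(N^2\bar r\kappa))$ & $O(N^3\bar d\bar r^2\log N/\zeta^2)$ & $O(N^2\bar r\kappa^2/\zeta^2)$\\\hline
TPSubGM, SFSubGM & $(1-\eta)\rho_N(p_s)\asymp\sqrt\zeta$ & $O(n/\zeta^2)$ & $O(1/\zeta^2)$\\\hline
Limits for \eqref{eq:loss} & $\rho_N(p_s)$ & $\Omega(n/\zeta^2)$ & \\\hline
\end{tabular}
\end{table}

Like the two convergence theorems it improves, Theorem~\ref{thm:main} is local and does not supply $\cX^{(0)}$. We discuss this in Section~\ref{sec:init}.

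\paragraph{Related works}
The closest work is \cite{QZ}, from which we take the model and the route from restricted isometry, through a regularity condition, to convergence. That route was developed for matrices in \cite{LZSV,Char,TMC1} and for order-three Tucker tensors in \cite{TMC2}. The matrix analyses give a radius proportional to the sharpness constant, hence to $1-2p_s$. The Riemannian subgradient analysis of \cite{SLCX} gives a radius proportional to its square. To our knowledge, the exact radius is new even for $N=2$. Global results for matrices under random noise appear in \cite{MF}, and preconditioned subgradient methods for general composite problems in \cite{DJ,DJL}.

For smooth TT recovery, \cite{CLX,QWZ1,QWZ2} obtain radii that decay with $N$. The curvature bounds for $\M$ in \cite{CLX,BEU} also have constants that grow with $N$. We use the orthogonal splitting of the tangent projector from \cite{LOV}, and derive from it a sharp bound on the angle between a chord and a tangent space (Lemma~\ref{lem:angle}). Our covering argument treats short and long chords separately, as is usual for manifold embeddings \cite{EW}. Geometrically decaying steps and their analysis go back to \cite{Gof,DDMP}.

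\medskip\noindent{\bf Notation}: Tensors are calligraphic. The Frobenius and spectral norms are $\nF{\cdot}$ and $\|\cdot\|$. We put $[m]=\{1,\dots,m\}$ and $\beta=\sqrt{2/\pi}$. For $I\subset[m]$, the map $\cA_I$ keeps the measurements indexed by $I$. The letters $C,c$ denote positive universal constants. The subdifferential $\partial f(\cX)$ is that of $f$ as a convex function on the whole space. Its elements are $\frac1m\sum_kz_k\cA_k$, where $z_k$ is the sign of $\ip{\cA_k}{\cX}-y_k$, or any number in $[-1,1]$ if this residual is zero.

\section{Local $\ell_1/\ell_2$-Restricted Isometry Property and Sharpness}

\subsection{Tensor train decomposition}

We recall standard facts from \cite{Ose,HRS,LOV}. The $i$-th unfolding $\cX^{\langle i\rangle}$ is the matrix whose rows are indexed by $(j_1,\dots,j_i)$. For $\cX\in\M$ it has rank $r_i$. The function $\us(\cX)=\min_{i<N}\sigma_{r_i}(\cX^{\langle i\rangle})$ is $1$-Lipschitz in the Frobenius norm. In particular, a tensor of ranks at most $r$ at distance less than $\us(\cX)$ from $\cX\in\M$ belongs to $\M$. We write
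\[
\B(\rho)=\{\cX\in\M:\nF{\cX-\Xs}\le\rho\,\us(\Xs)\}.
\]

Let $L(X_i)\in\R^{r_{i-1}d_i\times r_i}$ be the stack of the slices $X_i(j)$. Every $\cX\in\M$ has left-orthogonal factors, meaning $L(X_i)^\top L(X_i)=I$ for $i<N$. Then $\cX^{\langle i\rangle}=X^{\le i}X^{\ge i+1}$, where $X^{\le i}$ is formed from the first $i$ factors and has orthonormal columns, and $X^{\ge i+1}$ is formed from the others. The tangent space $\T_\cX$ has dimension $n$ and consists of the tensors
\begin{equation}\label{eq:tangent}
\cD=\sum_{i=1}^N[X_1,\dots,X_{i-1},\Delta_i,X_{i+1},\dots,X_N],\qquad L(X_i)^\top L(\Delta_i)=0\ \text{ for }i<N .
\end{equation}

For $i<N$, let $P_i$ and $Q_i$ be the orthogonal projectors onto the column and row spaces of $\cX^{\langle i\rangle}$. We write $P_i\cW$ and $\cW Q_i$ for the tensors obtained by multiplying the $i$-th unfolding of $\cW$. Put $P_0=I$, $P_N=0$ and $Q_N=1$. As operators on tensors the $P_i$ are nested, so
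\[
\Pi_i=P_{i-1}-P_i,\qquad i\in[N],
\]
are mutually orthogonal projectors with sum $I$. For $j\le i$, the operator $P_j$ acts on the $i$-th unfolding by left multiplication. The orthogonal projector onto $\T_\cX$ is
\begin{equation}\label{eq:proj}
\cP_\cX(\cW)=\sum_{i=1}^N\Pi_i\cW Q_i .
\end{equation}
Its $i$-th term projects onto the space of $i$-th summands in \eqref{eq:tangent}. When a proof fixes $i$, we identify tensors with their $i$-th unfoldings.

The function $h_N$ enters through the following inequality.

\begin{lemma}[Sharp angle bound]\label{lem:angle}
Let $\cX,\cY\in\M$ and $\cH=\cX-\cY$. If $\nF{\cH}<\us(\cY)$, then
\begin{equation}\label{eq:angle}
\nF{\cH}^2\le h_N\Big(\frac{\nF{\cH}^2}{\us^2(\cY)}\Big)\,\nF{\cP_\cX(\cH)}^2 .
\end{equation}
Moreover, for all $\cX,\cY\in\M$,
\begin{equation}\label{eq:normal}
\nF{\cH-\cP_\cX(\cH)}\le\nF{\cH}^2/\us(\cY).
\end{equation}
\end{lemma}

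The proof is in Appendix~\ref{app:angle}. Appendix~\ref{app:radius} shows that equality occurs in \eqref{eq:angle} for every $N$ and every distance. The next lemma, also proved in Appendix~\ref{app:angle}, says that one $n$-dimensional linear chart describes almost the whole ball of radius $\us(\Xs)$, with distortion independent of $N$.

\begin{lemma}[Linear chart]\label{lem:chart}
For $\eta\in(0,1/2]$ and $\cX,\cY\in\B(1-\eta)$,
\[
\nF{\cX-\cY}\le e^{5/\eta^3}\,\nF{\cP_{\Xs}(\cX-\cY)} .
\]
\end{lemma}

\subsection{Local $\ell_1/\ell_2$-restricted isometry property}

The restricted isometry property (RIP) in \cite{QZ} concerns all tensors of low TT rank. A local method meets only error directions and tangent directions near $\Xs$, namely
\[
\mathbb U_\eta=\{0\}\cup\Big\{\frac{\cX-\Xs}{\nF{\cX-\Xs}}:\cX\in\B(1-\eta),\ \cX\ne\Xs\Big\},\qquad
\mathbb V_\eta=\bigcup_{\cX\in\B(1-\eta)}\{\cV\in\T_\cX:\nF{\cV}\le1\}.
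\]
We say that $\cA$ has the \emph{$(\eta,\delta)$-local RIP} if
\begin{equation}\label{eq:rip}
\Big|\frac1m\|\cA_I(\cW)\|_1-\beta\frac{|I|}{m}\nF{\cW}\Big|\le\delta
\end{equation}
for $I\in\{S,S^c\}$ and all $\cW\in\mathbb U_\eta+\mathbb V_\eta$.

\begin{theorem}[Local RIP of Gaussian measurements]\label{thm:rip}
Let $\eta\in(0,1/2]$ and $\delta>0$. If $m\ge Cn/(\eta^3\delta^2)$, then $\cA$ has the $(\eta,\delta)$-local RIP with probability at least $1-2e^{-m\delta^2/32}$.
\end{theorem}

The proof is in Appendix~\ref{app:rip}. The factor $\log N$ in \cite{QZ} comes from covering each TT factor to accuracy $1/N$. Lemma~\ref{lem:chart} lets us cover a Euclidean ball instead.

\subsection{Sharpness}

Under the local RIP, the triangle inequality gives, for $\cX\in\B(1-\eta)$ and $\cH=\cX-\Xs$,
\[
f(\cX)-f(\Xs)\ge\frac1m\|\cA_{S^c}(\cH)\|_1-\frac1m\|\cA_S(\cH)\|_1\ge\big((1-2p_s)\beta-2\delta\big)\nF{\cH}.
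\]
So $O(n/(1-2p_s)^2)$ measurements make $\Xs$ a sharp local minimizer. This many are necessary, for every target.

\begin{theorem}[Optimality of the sample size]\label{thm:samples}
Let $\Xs\in\M$, $0<p_s<1/2$, $n\ge900$ and $m\le n/(400(1-2p_s)^2)$. With probability at least $1-e^{-n/400}$, there is an outlier vector supported in $S$ for which $\Xs$ is not a local minimizer of $f$ on $\M$.
\end{theorem}

The proof is in Appendix~\ref{app:samples}.

\section{Provably Correct Algorithms up to the Exact Radius}

\subsection{Tangent-projected subgradient method}

Our first method (TPSubGM) is the TT version of the Riemannian subgradient method studied in \cite{SLCX}:
\begin{equation}\label{eq:TP}
\cX^{(t+1)}=\SVD\big(\cX^{(t)}-\mu_t\cP_{\cX^{(t)}}(\cG^{(t)})\big),\qquad \cG^{(t)}\in\partial f(\cX^{(t)}).
\end{equation}
Here $\SVD$ is the left-to-right TT-SVD with ranks $r$ \cite{Ose}. The method differs from PSubGM by the tangent projection, and this difference matters. Appendix~A of \cite{QZ} bounds the full norm $\nF{\cG}$ by a constant using the RIP, but the RIP controls only low-rank directions. In fact, at a fixed $\cX\ne\Xs$ and without outliers, $\E\nF{\cG}^2\ge d_1\cdots d_N/m$. We therefore do not use the convergence results of \cite{QZ}. The projected subgradient is bounded, and it correlates with the error up to the radius $\rho_N(p_s)$.

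\begin{lemma}[Robust regularity condition]\label{lem:rrc}
Suppose that $\cA$ has the $(\eta,\delta)$-local RIP with
\begin{equation}\label{eq:delta}
\eta\in(0,1/2],\qquad\delta=\eta^3(1-2p_s)/1000 .
\end{equation}
Put $\alpha=\eta^2(1-2p_s)/8$. For every $s$ supported in $S$, every $\cX\in\B((1-\eta)\rho_N(p_s))$ and every $\cG\in\partial f(\cX)$,
\[
\ip{\cP_\cX(\cG)}{\cX-\Xs}\ge\alpha\nF{\cX-\Xs},\qquad\nF{\cP_\cX(\cG)}\le1 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:rrc}. To see where \eqref{eq:rho} comes from, let $\theta$ be the angle between $\cX-\Xs$ and $\T_\cX$. The clean measurements contribute a tangent subgradient of size about $(1-p_s)\beta\cos\theta$, and the outliers can oppose it by about $p_s\beta$. The former dominates when $\cos\theta>p_s/(1-p_s)$. Lemma~\ref{lem:angle} converts this condition into a distance.

\begin{theorem}[Local linear convergence of TPSubGM]\label{thm:TP}
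Assume the local RIP with \eqref{eq:delta}, the initial condition \eqref{eq:init} and the step sizes \eqref{eq:step}. Then the iterates \eqref{eq:TP} lie in $\M$ and satisfy $\nF{\cX^{(t)}-\Xs}\le Rq^t$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The step sizes need only upper bounds on the initial error and on the outlier fraction, because $S$ may be larger than the support of $s$.

\subsection{Scaled factorized subgradient method}

Our second method (SFSubGM) updates the factors directly. It uses Gram matrix scaling in the spirit of \cite{TMC1,TMC2}, which \cite{QZ} suggested as a way to remove the dependence on $\kappa$.

Let $X_1,\dots,X_N$ be left-orthogonal factors of $\cX^{(t)}$, and let $\cG\in\partial f(\cX^{(t)})$. The subgradient $G_i$ with respect to $L(X_i)$ is defined by
\[
\ip{G_i}{L(\Delta)}=\ip{\cG}{[X_1,\dots,X_{i-1},\Delta,X_{i+1},\dots,X_N]}\quad\text{for all }\Delta.
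\]
The matrices $\Gamma_i=X^{\ge i+1}(X^{\ge i+1})^\top$ are computed from $\Gamma_N=1$ and $\Gamma_{i-1}=\sum_jX_i(j)\Gamma_iX_i(j)^\top$. The update is
\begin{equation}\label{eq:SF}
\begin{aligned}
L(\Delta_i)&=-\mu_t\big(I-L(X_i)L(X_i)^\top\big)G_i\Gamma_i^{-1}\quad(i<N),\qquad L(\Delta_N)=-\mu_tG_N,\\
\cX^{(t+1)}&=[X_1+\Delta_1,\dots,X_N+\Delta_N].
\end{aligned}
\end{equation}
A QR sweep then restores left-orthogonality without changing the tensor. The iterate takes $O(N\bar d\bar r^2)$ memory. Beyond the $G_i$, which FRSubGM also computes, a step costs $O(N\bar d\bar r^3)$ operations.

\begin{theorem}[Local linear convergence of SFSubGM]\label{thm:SF}
Under the assumptions of Theorem~\ref{thm:TP}, the iterates \eqref{eq:SF} lie in $\M$ and satisfy $\nF{\cX^{(t)}-\Xs}\le Rq^t$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Thus the factorized method has the same radius, rate and sample size as TPSubGM. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:TP} and~\ref{thm:SF}, together with Theorem~\ref{thm:rip} for the value of $\delta$ in \eqref{eq:delta}.

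\subsection{Optimality of the initialization requirement}\label{sec:init}

Call the format \emph{admissible} if either all $r_i=1$ and all $d_i\ge2$, or all $r_i\ge2$ and some tensor of size $(d_1-2)\times\cdots\times(d_N-2)$ has TT ranks $r_i-1$. For example, equal ranks $r_i=\bar r$ with all $d_i\ge\bar r+1$ are admissible for every $N$.

\begin{theorem}[Optimality of the radius]\label{thm:radius}
Fix an admissible format, $0<p_s<1/2$ and $\rho\in(\rho_N(p_s),1)$. Put
\[
\gamma=\beta\big(p_s-(1-p_s)h_N(\rho^2)^{-1/2}\big)>0 .
\]
There are $\Xs,\cX'\in\M$ with $\nF{\cX'-\Xs}=\rho\,\us(\Xs)$ such that, for $m\ge1024n/\gamma^2$, each of the following holds with probability at least $1-3e^{-m\gamma^2/512}$.
\begin{enumerate}
\item[(i)] For some $s$ supported in $S$, the point $\cX'$ is a strict local minimizer of $f$ on $\M$, and some $\cG\in\partial f(\cX')$ has $\cP_{\cX'}(\cG)=0$. With this subgradient, both methods remain at $\cX'$ for any step sizes.
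\item[(ii)] Let $\ell:\R\to\R$ be any fixed even $C^1$ function. For some $s$ supported in $S$, the point $\cX'$ is stationary on $\M$ for $\frac1m\sum_k\ell(\ip{\cA_k}{\cX}-y_k)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:radius}. The ball free of spurious stationary points therefore cannot be enlarged by taking more measurements, or by passing to a loss such as Huber's, Tukey's or Cauchy's. This is a worst-case statement about these landscapes. It does not rule out other kinds of algorithms.

Any initial point meeting the requirements of \cite{QZ} can be used in Theorem~\ref{thm:main}. We do not invoke the truncated spectral bound of \cite[Theorem~4]{QZ}, since that estimator has a bias which the bound omits. If $y_k=0$ on $S$, then as $m\to\infty$ it tends to $\E[g^2\mathbf 1_{|g|\le\tau}]\,\Xs\ne\Xs$, where $g$ is standard normal and $\mathbb P(|g|>\tau)=p_s/(1-p_s)$. There is also low-degree evidence that, without a warm start, efficient methods need about $\bar d^{N/2}$ Gaussian measurements for fixed $N$ and equal dimensions, even in rank one \cite{LZ}.

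\section{Conclusion}

We have determined the exact convergence radius for $\ell_1$ recovery of a tensor train with outliers, and the number of measurements needed inside it up to a constant. A factorized method attains both, at a rate that depends only on the outlier fraction and on the relative gap $\eta$ to the radius. Two questions remain open here: the best dependence on $\eta$, and the exact radius when the locations of the outliers may also depend on $\cA$.

\appendix

\section{Technical tools used in proofs}

The first tool is a standard estimate; compare \cite[Lemma~2.1]{PV}.

\begin{lemma}\label{lem:conc}
Fix $I\subset[m]$ and a set $\mathbb K$ of tensors of norm at most $2$. Let $w(\mathbb K)=\E\sup_{\cW\in\mathbb K}|\ip{\cA_1}{\cW}|$. If $m\ge64w(\mathbb K)^2/\delta^2$, then \eqref{eq:rip} holds for all $\cW\in\mathbb K$ with probability at least $1-e^{-m\delta^2/32}$.
\end{lemma}

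\begin{proof}
By symmetrization and the contraction inequality \cite[Theorem~4.12]{LT}, the supremum of the left side of \eqref{eq:rip} has mean at most $4\sqrt{|I|}\,w(\mathbb K)/m\le\delta/2$. It is a $2/\sqrt m$-Lipschitz function of the entries of $\cA$. Gaussian concentration gives the claim.
\end{proof}

The second tool controls the two ways of returning to $\M$.

\begin{lemma}\label{lem:retr}
Let $\cX\in\M$ and $\varsigma=\us(\cX)$. Let $\cD$ be as in \eqref{eq:tangent} with $\nF{\cD}\le\varsigma/8$, and put $\cZ=[X_1+\Delta_1,\dots,X_N+\Delta_N]$. Then
\[
\text{(a)}\ \ \nF{\cZ-\cX-\cD}\le\frac{8\nF{\cD}^2}{7\varsigma},\qquad
\text{(b)}\ \ \nF{\SVD(\cX+\cD)-\cX-\cD}\le\frac{3\nF{\cD}^2}{\varsigma}.
\]
In particular, by (a), $\nF{\cZ-\cX}\le\frac87\nF{\cD}$, $\us(\cZ)\ge\frac67\varsigma$ and $\cZ\in\M$.
\end{lemma}

\begin{proof}
(a) Write $Z^{\ge i}=X^{\ge i}+D_i+E_i$, where $D_i$ collects the terms linear in the $\Delta_j$. Then $D_1=\cD$, $E_1=\cZ-\cX-\cD$ and $E_N=0$. Up to reshaping, for $i<N$,
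\[
D_i=L(X_i)D_{i+1}+L(\Delta_i)X^{\ge i+1},\qquad E_i=L(X_i)E_{i+1}+L(\Delta_i)(D_{i+1}+E_{i+1}).
\]
In each formula the two terms are orthogonal, and $L(X_i)$ is an isometry. Hence $\nF{D_i}\le\nF{\cD}$ and $\nF{E_i}\le\nF{E_1}$. Also
\[
\nF{\cD}^2\ge\sum_{i<N}\nF{L(\Delta_i)X^{\ge i+1}}^2\ge\varsigma^2\sum_{i<N}\nF{\Delta_i}^2 .
\]
It follows that
\[
\nF{E_1}^2=\sum_{i<N}\nF{L(\Delta_i)(D_{i+1}+E_{i+1})}^2\le\frac{\nF{\cD}^2}{\varsigma^2}\big(\nF{\cD}+\nF{E_1}\big)^2 .
\]
Thus $\nF{E_1}\le\nF{\cD}^2/(\varsigma-\nF{\cD})$, which gives (a).

(b) Write $\cW_0=\cX+\cD=\cZ+\cE$ and $\varepsilon=\nF{\cE}$. By (a), $\varepsilon\le\varsigma/56\le\us(\cZ)/8$. The TT-SVD produces nested left projectors $\hat P_0=I,\hat P_1,\dots,\hat P_{N-1}$ such that $\cW_i=\hat P_i\cW_0$ is a rank-$r_i$ truncated SVD of $\cW_{i-1}$ in the $i$-th unfolding. It returns $\cW_{N-1}$. The projectors $\hat\Pi_i=\hat P_{i-1}-\hat P_i$ are mutually orthogonal. We show by induction that $\cB_i=\hat\Pi_i\cW_0=\cW_{i-1}-\cW_i$ satisfies
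\begin{equation}\label{eq:Bi}
\nF{\cB_i}\le2\nF{\hat\Pi_i\cE}.
\end{equation}

Fix $i$. The earlier cases give $\nF{\cW_0-\cW_{i-1}}\le2\varepsilon$. Since $\hat P_{i-1}\cZ$ has rank at most $r_i$, optimality of the truncated SVD gives $\nF{\cB_i}\le\nF{\hat P_{i-1}\cE}\le\varepsilon$. Hence $\nF{\cW_i-\cZ}\le4\varepsilon$. Let $Q$ and $\hat Q$ project onto the row spaces of $\cZ$ and $\cW_i$. Then
\[
\us(\cZ)\|Q(I-\hat Q)\|\le\|\cZ(I-\hat Q)\|=\|(\cZ-\cW_i)(I-\hat Q)\|\le4\varepsilon,
\]
so $\|(I-\hat Q)Q\|\le1/2$. We have $\cB_i\hat Q=0$ and $\cZ(I-Q)=0$, and therefore
\[
\cB_i=\hat\Pi_i\cE(I-Q)+\cB_i(I-\hat Q)Q .
\]
Taking norms proves \eqref{eq:Bi}. Summing squares gives $\nF{\cW_0-\cW_{N-1}}\le2\varepsilon$, and (b) follows from (a).
\end{proof}

\section{Proofs of Lemmas~\ref{lem:angle} and~\ref{lem:chart}}\label{app:angle}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Scale so that $\us(\cY)=1$, and let $x=\nF{\cH}^2\in(0,1)$. We use the projectors of $\cX$. Put
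\[
u_i=1-\sum_{j\le i}\nF{\Pi_j\cH}^2,\qquad\text{so that}\quad 1=u_0\ge u_1\ge\dots\ge u_N=1-x>0 .
\]
We claim that
\begin{equation}\label{eq:claim}
\nF{\Pi_i\cH Q_i}^2\ge\frac{u_N}{u_i}\nF{\Pi_i\cH}^2=u_N\Big(\frac{u_{i-1}}{u_i}-1\Big).
\end{equation}
For $i=N$ this is an identity. Fix $i<N$, and let the $r_i$ columns of $V$ be an orthonormal basis of the row space of $\cY$. Since $(I-P_i)\cX=0$,
\[
\nF{(I-P_i)\cY}^2=\nF{(I-P_i)\cH}^2=1-u_i,\qquad\nF{P_i\cH}^2=u_i-u_N .
\]
For a unit vector $v$ we have $\|\cY Vv\|_2\ge1$, and so $\|P_i\cY Vv\|_2^2\ge1-(1-u_i)=u_i$. Since $\cX(I-Q_i)=0$,
\[
P_i\cH(I-Q_i)=-(P_i\cY V)\,V^\top(I-Q_i).
\]
Thus $u_i\|V^\top(I-Q_i)\|^2\le u_i-u_N$, that is, $V^\top Q_iV\succeq(u_N/u_i)I$. The rows of $\Pi_i\cH=-\Pi_i\cY$ lie in the span of $V$, so \eqref{eq:claim} follows.

Put $z=u_N^{-1/N}$. The ratios $u_{i-1}/u_i$ have product $z^N$. By \eqref{eq:proj}, \eqref{eq:claim} and the inequality of arithmetic and geometric means,
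\[
\nF{\cP_\cX(\cH)}^2\ge Nu_N(z-1).
\]
On the other hand,
\begin{equation}\label{eq:geo}
x=u_N(z^N-1)=Nu_N(z-1)\,h_N(x).
\end{equation}
This proves \eqref{eq:angle}. Since $1/h_N(x)\ge1-x$, we also get $\nF{\cH-\cP_\cX(\cH)}^2\le x^2$, which is \eqref{eq:normal}. For $x=0$ or $x\ge1$, \eqref{eq:normal} is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Scale so that $\us(\Xs)=1$. We use the projectors of $\Xs$ and put $\cW=\cX-\cY$. Fix $i<N$. Let $V$ and $\tilde V$ be orthonormal bases of the row spaces of $\Xs$ and $\cX$. Then
\[
\|V^\top(I-\tilde V\tilde V^\top)\|\le\|\Xs(I-\tilde V\tilde V^\top)\|\le\nF{\Xs-\cX}\le1-\eta,
\]
so the singular values of $\tilde V^\top V$ are at least $\sqrt\eta$. The matrix $K=V(\tilde V^\top V)^{-1}\tilde V^\top$ satisfies
\[
\cX K=\cX,\qquad Q_iK=K,\qquad\|K\|\le\eta^{-1/2},\qquad\|I-K\|\le2\eta^{-1/2}.
\]

Next, $P_i\cY=\Xs+P_i(\cY-\Xs)$ has $r_i$-th singular value at least $\eta$, so it has the same row space as $\cY$. Hence $\Pi_i\cY=M_iP_i\cY$ with $M_i=\Pi_i\cY(P_i\cY)^\dagger$. As $\Pi_i\Xs=0$, we have $\|M_i\|\le\nF{\Pi_i(\cY-\Xs)}/\eta$. Consequently $\sum_{i<N}\|M_i\|^2\le\eta^{-2}$.

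From $\cW(I-K)=-\cY(I-K)$ we obtain
\[
\Pi_i\cW=(\Pi_i\cW Q_i)K+M_iP_i\cW(I-K).
\]
Therefore
\[
\nF{P_{i-1}\cW}^2=\nF{P_i\cW}^2+\nF{\Pi_i\cW}^2\le\Big(1+\frac{8\|M_i\|^2}{\eta}\Big)\nF{P_i\cW}^2+\frac2\eta\nF{\Pi_i\cW Q_i}^2 .
\]
We iterate this for $i=1,\dots,N-1$ and use $P_{N-1}\cW=\Pi_N\cW Q_N$. The result is
\[
\nF{\cW}^2\le\frac2\eta e^{8/\eta^3}\nF{\cP_{\Xs}(\cW)}^2\le e^{10/\eta^3}\nF{\cP_{\Xs}(\cW)}^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rip}}\label{app:rip}

\begin{proof}
Scale so that $\us(\Xs)=1$. Write $\B=\B(1-\eta)$ and $\Lambda=e^{5/\eta^3}$, and note that $\us\ge\eta$ on $\B$. Let $0<\epsilon\le1$. By Lemma~\ref{lem:chart}, the map $\cX\mapsto\cP_{\Xs}(\cX-\Xs)$ sends an $\epsilon$-separated subset of $\B$ to an $\epsilon/\Lambda$-separated subset of an $n$-dimensional unit ball. So $\B$ contains an $\epsilon$-net of size at most $(3\Lambda/\epsilon)^n$.

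\emph{Covering $\mathbb V_\eta$.} Let $\cX,\cY\in\B$ with $\nF{\cX-\cY}\le a\eta$, where $0<a\le1/8$. Let $\cV\in\T_\cY$ have norm at most $1$. Apply Lemma~\ref{lem:retr}(a) at $\cY$ to $\cD=a\eta\cV$. It gives $\cZ\in\M$ with
\[
\nF{\cZ-\cY-\cD}\le\tfrac87a^2\eta,\qquad\nF{\cZ-\cX}\le\tfrac{15}7a\eta,\qquad\us(\cZ)\ge\tfrac67\eta .
\]
Write $\cD=(\cZ-\cX)-(\cY-\cX)-(\cZ-\cY-\cD)$ and apply \eqref{eq:normal} to the first two terms. This gives
\[
\nF{\cV-\cP_\cX(\cV)}\le\Big(\tfrac76\big(\tfrac{15}7\big)^2+1+\tfrac87\Big)a\le8a .
\]
Now take $a=\epsilon/16$, an $a\eta$-net of $\B$, and an $\epsilon/2$-net of the unit ball of the tangent space at each net point. We obtain a cover of $\mathbb V_\eta$ by at most $(48\Lambda/(\epsilon\eta))^n(5/\epsilon)^n$ balls of radius $\epsilon$.

\emph{Covering $\mathbb U_\eta$.} Let $\cX\in\B$, $b=\nF{\cX-\Xs}>0$ and $\cU=(\cX-\Xs)/b$. If $b\le\epsilon\eta/2$, then \eqref{eq:normal} at the base point $\Xs$ places $\cU$ within $b/\eta\le\epsilon/2$ of the unit ball of $\T_{\Xs}$. Otherwise, let $\cY$ be the point nearest to $\cX$ in an $\epsilon^2\eta/4$-net of $\B$. Then $\cY\ne\Xs$, and the normalized error of $\cY$ is within $2\nF{\cX-\cY}/b\le\epsilon$ of $\cU$. So $(5/\epsilon)^n+(12\Lambda/(\epsilon^2\eta))^n$ balls of radius $\epsilon$ cover $\mathbb U_\eta$.

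Both sets contain $0$, lie in the unit ball, and have logarithmic covering numbers at most $Cn(\eta^{-3}+\log(1/\epsilon))$. Dudley's entropy integral \cite{LT} gives
\[
w(\mathbb U_\eta+\mathbb V_\eta)\le w(\mathbb U_\eta)+w(\mathbb V_\eta)\le C\int_0^1\sqrt{n(\eta^{-3}+\log(1/\epsilon))}\,d\epsilon\le C'\sqrt{n/\eta^3}.
\]
It remains to apply Lemma~\ref{lem:conc} to $I=S$ and $I=S^c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

\begin{proof}
Identify $\T_{\Xs}$ with $\R^n$. The projections $a_k$ of the $\cA_k$ are then independent standard Gaussian vectors. Put $\epsilon_k=1$ on $S$ and $\epsilon_k=-1$ on $S^c$, and let
\[
\Psi(v)=\sum_{k=1}^m\epsilon_k|\ip{a_k}{v}| .
\]
It suffices to find $v$ with $\Psi(v)>0$. Indeed, choosing $s_k=\ip{a_k}{v}$ on $S$ gives $f(\Xs+\tau v)=f(\Xs)-\tau\Psi(v)/m$ for $0\le\tau\le1$. By Lemma~\ref{lem:retr}, $\Xs+\tau v$ is within $O(\tau^2)$ of $\M$. As $f$ is Lipschitz, $\Xs$ is not a local minimizer.

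If $m\le n$, the $a_k$ are almost surely linearly independent, and such a $v$ exists. So let $m>n$ and $t=\sqrt{n/m}<1$. By assumption $1-2p_s\le t/20$, and hence $p_s\ge0.475$.

Let $x_k$ be the first coordinate of $a_k$, and let the rows of $B\in\R^{m\times(n-1)}$ hold the other coordinates. Define
\[
z_k=\epsilon_k\sign(x_k)/\sqrt m,\qquad\chi=\|B^\top z\|_2,\qquad u=B^\top z/\chi,\qquad v=(1,u).
\]
Given $x$, the vector $B^\top z$ is standard Gaussian and independent of $(I-zz^\top)B$. Hence, given $x$, the vector $Bu$ has the law of $g+(\chi-z^\top g)z$, where $g\in\R^m$ is standard Gaussian and independent of $\chi$. We have $\E|\chi-\sqrt n|\le\E|\chi^2-n|/\sqrt n\le\sqrt2$, so $\E|\chi-z^\top g-\sqrt n|\le3$. Replacing $\chi-z^\top g$ by $\sqrt n$ and using $\|z\|_1=\sqrt m$ gives
\[
\E\Psi(v)\ge m\big(p_s\phi(t)-(1-p_s)\phi(-t)\big)-3\sqrt m,\qquad\phi(\tau)=\E\big||x_1|+g_1+\tau\big| .
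\]

The variable $|x_1|+g_1=\max(g_1+x_1,g_1-x_1)$ has distribution function $\Phi(\cdot/\sqrt2)^2$, where $\Phi$ is the standard normal distribution function. Therefore, for $0\le\tau\le1$,
\[
\phi'(\tau)+\phi'(-\tau)=4\Phi(\tau/\sqrt2)\big(1-\Phi(\tau/\sqrt2)\big)\ge0.7 .
\]
So $\phi(t)-\phi(-t)\ge0.7t$, while $\phi(-t)\le\sqrt2+1<2.5$. It follows that
\[
\E\Psi(v)\ge m\big(0.7p_st-2.5(1-2p_s)\big)-3\sqrt m\ge\frac{\sqrt{mn}}5-3\sqrt m\ge\frac{\sqrt{mn}}{10}.
\]
The supremum of $\Psi$ over the ball of radius $\sqrt2$ has at least this mean, and it is a $\sqrt{2m}$-Lipschitz function of $(a_k)$. By Gaussian concentration it is positive with probability at least $1-e^{-n/400}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rrc}}\label{app:rrc}

\begin{proof}
For a unit tensor $\cV\in\T_\cX$, the local RIP gives $\ip{\cG}{\cV}\le\frac1m\|\cA(\cV)\|_1\le\beta+2\delta\le1$. This is the norm bound.

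For the other bound we may assume $b=\nF{\cX-\Xs}>0$. Write $p=p_s$ and $\zeta=1-2p$. Put $\cU=(\cX-\Xs)/b$, $\cV=\cP_\cX(\cU)$ and $\cos\theta=\nF{\cV}$. The number $x=b^2/\us^2(\Xs)$ is at most $(1-\eta)\rho_N(p)^2$. Lemma~\ref{lem:angle} gives $\cos^2\theta\ge1-x\ge\eta$. For $p>0$, the same lemma and the convexity of $h_N$ give
\[
\tan^2\theta\le h_N(x)-1\le(1-\eta)\big(h_N(\rho_N(p)^2)-1\big)=(1-\eta)\zeta/p^2 .
\]
Consequently, also when $p=0$,
\[
(1-p)^2\cos^2\theta-p^2=\zeta\cos^2\theta-p^2\sin^2\theta\ge\eta\zeta\cos^2\theta .
\]
In particular $p<(1-p)\cos\theta$. This gives $\sin^2\theta\le\zeta/(1-p)^2$ and $(1-p)\cos\theta+p\le2\cos\theta$. Factoring the left side of the last display, we conclude that
\begin{equation}\label{eq:margin}
(1-p)\cos^2\theta-p\cos\theta\ge\tfrac12\eta\zeta\cos^2\theta,\qquad\sin^2\theta\le4\zeta .
\end{equation}

Take $\tau=\eta/16$. We have $\nF{\cU-\tau\cV}^2=(1-\tau\cos^2\theta)^2+\tau^2\cos^2\theta\sin^2\theta$ and $1-\tau\cos^2\theta\ge1/2$. Hence
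\begin{equation}\label{eq:short}
\nF{\cU-\tau\cV}\le1-\tau\cos^2\theta+\tau^2\cos^2\theta\sin^2\theta .
\end{equation}
By the convexity of $f$ and the triangle inequality on $S$,
\[
\ip{\cG}{\cV}\ge\frac{f(\cX)-f(\cX-\tau b\cV)}{\tau b}\ge\frac{\|\cA_{S^c}(\cU)\|_1-\|\cA_{S^c}(\cU-\tau\cV)\|_1}{\tau m}-\frac{\|\cA_S(\cV)\|_1}{m}.
\]
The tensors $\cU$, $\cU-\tau\cV$ and $\cV$ lie in $\mathbb U_\eta+\mathbb V_\eta$. Using \eqref{eq:rip}, \eqref{eq:short} and then \eqref{eq:margin}, we get
\begin{align*}
\ip{\cG}{\cV}&\ge\beta\big((1-p)\cos^2\theta-p\cos\theta-\tau\cos^2\theta\sin^2\theta\big)-3\delta/\tau\\
&\ge\tfrac14\beta\eta\zeta\cos^2\theta-48\delta/\eta\ \ge\ (\beta/4-0.048)\,\eta^2\zeta\ \ge\ \alpha .
\end{align*}
Finally, $\ip{\cP_\cX(\cG)}{\cX-\Xs}=b\ip{\cG}{\cV}$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:TP} and~\ref{thm:SF}}\label{app:conv}

\begin{proof}
Write $\cX=\cX^{(t)}$ and $\cD=-\mu_t\cP_\cX(\cG)$. We first check that the $\Delta_i$ in \eqref{eq:SF} represent $\cD$ in the form \eqref{eq:tangent}. Let $J_i(\Delta)=[X_1,\dots,X_{i-1},\Delta,X_{i+1},\dots,X_N]$. Left-orthogonality gives $\ip{J_i(\Delta)}{J_i(\Delta')}=\ip{L(\Delta)\Gamma_i}{L(\Delta')}$. The factor $\Delta_i$ meets the constraint in \eqref{eq:tangent}, and for every $\Delta'$ meeting it,
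\[
\ip{J_i(\Delta_i)+\mu_t\cG}{J_i(\Delta')}=\ip{L(\Delta_i)\Gamma_i+\mu_tG_i}{L(\Delta')}=0 .
\]
Thus $J_i(\Delta_i)=-\mu_t\Pi_i\cG Q_i$, as required.

We now treat both methods by induction. Let $R_t=Rq^t$, and suppose that $\cX\in\M$ and $b=\nF{\cX-\Xs}\le R_t$. Then $\us(\cX)\ge\eta\us(\Xs)\ge\eta R_t$. By Lemma~\ref{lem:rrc}, $\nF{\cD}\le\lambda R_t\le\us(\cX)/8$. For either method, Lemma~\ref{lem:retr} gives
\[
\nF{\cX^{(t+1)}-\cX-\cD}\le3\lambda^2R_t/\eta .
\]
Lemma~\ref{lem:rrc} also gives
\[
\nF{\cX+\cD-\Xs}^2\le b^2-2\alpha\lambda R_tb+\lambda^2R_t^2\le R_t^2(1-2\alpha\lambda+\lambda^2).
\]
The last step holds because the middle expression is convex in $b\in[0,R_t]$ and $2\alpha\lambda\le1$. Since $\lambda=\alpha\eta/8$,
\[
\nF{\cX^{(t+1)}-\Xs}\le R_t\Big(1-\alpha\lambda+\frac{\lambda^2}2+\frac{3\lambda^2}\eta\Big)\le R_t\Big(1-\frac{\alpha\lambda}2\Big)=R_{t+1}.
\]
The new iterate has ranks at most $r$, and $R_{t+1}<\us(\Xs)$. So it lies in $\M$, and its matrices $\Gamma_i$ are invertible.
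\end{proof}

\section{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

\begin{proof}
\emph{An extremal pair.} Let $a_i,b_i$ be the last two coordinate vectors of $\R^{d_i}$. Let $\cZ$ have TT ranks $r_i-1$ and be supported on the other coordinates in each mode. Scale it so that the nonzero singular values of its unfoldings are at least $1$. In rank one, take $\cZ=0$. Choose $\varphi\in(0,\pi/2)$ with $\cos^{2N}\varphi=1-\rho^2$, and set
\[
\Xs=\cZ+\bigotimes_{i=1}^N(a_i\cos\varphi+b_i\sin\varphi),\qquad\cX'=\cZ+\cos^N\!\varphi\ \bigotimes_{i=1}^Na_i .
\]
The unfoldings are block diagonal, so both tensors lie in $\M$ and $\us(\Xs)=1$. For $J\subset[N]$, let $\cE_J$ be the product tensor with $b_i$ in the positions $i\in J$ and $a_i$ elsewhere. Then
\[
\cH=\cX'-\Xs=-\sum_{J\ne\emptyset}\cos^{N-|J|}\!\varphi\,\sin^{|J|}\!\varphi\ \cE_J,\qquad\nF{\cH}=\rho .
\]
For the projectors of $\cX'$ and $J\ne\emptyset$, the operator $\Pi_i$ keeps $\cE_J$ if $i=\min J$ and annihilates it otherwise. Likewise $Q_i$ keeps $\cE_J$ if $J\subset[i]$ and annihilates it otherwise. So $\cP=\cP_{\cX'}$ keeps exactly the terms with $|J|=1$. By \eqref{eq:geo} with $z=\cos^{-2}\varphi$,
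\[
\nF{\cP(\cH)}^2=N(1-\rho^2)\tan^2\varphi=\rho^2/h_N(\rho^2).
\]
This is equality in \eqref{eq:angle}.

\emph{The outliers can cancel the clean measurements.} Let $\cU=\cH/\rho$. For $k\in S^c$ write $\cA_k=g_k\cU+\cB_k$, where $g_k=\ip{\cA_k}{\cU}$ is independent of $\cB_k$. Let $w_k\in[-1,1]$, $k\in S^c$, be given functions of $(g_j)_{j\in S^c}$, and put $\cG_0=\frac1m\sum_{k\in S^c}w_k\cA_k$. Consider the three events
\begin{gather*}
\frac1m\|\cA_S(\cV)\|_1\ge\Big(\beta p_s-\frac\gamma4\Big)\nF{\cV}\quad\text{for all }\cV\in\T_{\cX'},\\
\frac1m\sum_{k\in S^c}|g_k|\le\beta(1-p_s)+\frac\gamma4,\qquad\qquad\Big\|\frac1m\sum_{k\in S^c}w_k\cP(\cB_k)\Big\|_F\le\frac\gamma4 .
\end{gather*}
Each fails with probability at most $e^{-m\gamma^2/512}$. For the first two, apply Lemma~\ref{lem:conc} to the unit sphere of $\T_{\cX'}$ and to $\{\cU\}$. For the third, condition on the $g_k$. The sum is then a centered Gaussian vector in dimension $n$ with covariance at most $I/m$, and $\sqrt{n/m}\le\gamma/8$, so Gaussian concentration applies.

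On these events,
\[
\nF{\cP(\cG_0)}\le\beta(1-p_s)h_N(\rho^2)^{-1/2}+\gamma/2=\beta p_s-\gamma/2,
\]
and hence
\begin{equation}\label{eq:dom}
\frac1m\|\cA_S(\cV)\|_1+\ip{\cG_0}{\cV}\ge\frac\gamma4\nF{\cV}\qquad\text{for all }\cV\in\T_{\cX'} .
\end{equation}
The left side is the support function of the compact convex set $\{\cP(\cG_0+\frac1m\sum_{k\in S}z_k\cA_k):|z_k|\le1\}$. As it is nonnegative, this set contains $0$. So there are $z_k\in[-1,1]$ with
\begin{equation}\label{eq:cancel}
\cP\Big(\cG_0+\frac1m\sum_{k\in S}z_k\cA_k\Big)=0 .
\end{equation}

\emph{Part (i).} Take $w_k=\sign(g_k)$, and $s_k=\ip{\cA_k}{\cH}$ for $k\in S$. The residuals at $\cX'$ vanish on $S$, so the tensor inside \eqref{eq:cancel} belongs to $\partial f(\cX')$. By convexity of the clean terms and \eqref{eq:dom}, $f(\cX'+\cV)\ge f(\cX')+\frac\gamma4\nF{\cV}$ for all $\cV\in\T_{\cX'}$. For $\cY\in\M$ near $\cX'$, the normal part of $\cY-\cX'$ is $O(\nF{\cY-\cX'}^2)$ by \eqref{eq:normal}. Since $f$ is Lipschitz,
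\[
f(\cY)\ge f(\cX')+\frac\gamma4\nF{\cY-\cX'}-O(\nF{\cY-\cX'}^2).
\]
Thus $\cX'$ is a strict local minimizer.

\emph{Part (ii).} Let $M=\max_{k\in S^c}|\ell'(\rho g_k)|$ and $w_k=\ell'(\rho g_k)/M$, with $w_k=0$ if $M=0$. The function $\ell'$ is odd and continuous, so it takes every value in $[-M,M]$. For $k\in S$ choose $s_k$ with $\ell'(\ip{\cA_k}{\cH}-s_k)=Mz_k$. The gradient of the loss at $\cX'$ is then $M$ times the tensor inside \eqref{eq:cancel}, and its tangent projection vanishes.
\end{proof}

\end{document}
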